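# A Quantum Speedup for Non-smooth Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldstein stationarity is the standard tractable goal when an objective is neither smooth nor convex. With exact values and gradients, a classical computer finds a $(\delta,\epsilon)$-stationary point of a Lipschitz function on $\mathbb R^d$ in $O(\delta^{-1}\epsilon^{-3})$ queries. We give a quantum algorithm that uses $\widetilde O(d^{1/3}\delta^{-1}\epsilon^{-5/3})$ queries to function values alone, for every $d\le\epsilon^{-4}$. We also prove that every randomized classical first-order algorithm needs $\widetilde\Omega(\delta^{-1}\epsilon^{-1}\min\{d,\epsilon^{-2}\})$ queries. Together these give an unconditional polynomial speedup, in the worst case over all Lipschitz functions, throughout the range $\epsilon^{-1}\ll d\ll\epsilon^{-4}$. At $d=\epsilon^{-2}$ the cost falls from $\delta^{-1}\epsilon^{-3}$ to $\delta^{-1}\epsilon^{-7/3}$. The algorithm is a variant of Quantum Hamiltonian Descent driven by measurement feedback. Its analysis needs no smoothness, convexity or spectral gap.

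## 1 Introduction

Many objectives in applications are neither differentiable nor convex. Examples include the training losses of ReLU networks and the spectral criteria of robust control. Global minimization of such functions takes exponentially many queries in the worst case, so complexity theory asks for approximate local optimality.

We study the problem
$$\min_{x\in\mathbb R^d}f(x),\qquad f\text{ is }G\text{-Lipschitz},\qquad f(0)-\inf f\le\Delta. \tag{1.1}$$
Write $|\cdot|$ for the Euclidean norm and $\partial f$ for the Clarke subdifferential. Following Goldstein [3], put
$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{|x'-x|\le\delta}\partial f(x').$$
A point $x$ is *$(\delta,\epsilon)$-stationary* if $\partial_\delta f(x)$ contains a vector of norm at most $\epsilon$.

Randomized subgradient methods find such a point with $O(\Delta G^2\delta^{-1}\epsilon^{-3})$ first-order queries [4, 5, 6]. Kornowski [7] showed that this dimension-free rate is optimal even with noiseless gradients. In low dimension, a cutting-plane method uses $\widetilde O(d\Delta G\delta^{-1}\epsilon^{-2})$ queries [5]. The quantum algorithm of Liu et al. [8] uses $\widetilde O(d^{3/2}\delta^{-1}\epsilon^{-7/3})$ stochastic value queries. It improves the $\epsilon$-dependence of classical zeroth-order methods, but does not beat these first-order bounds.

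Quantum Hamiltonian Descent (QHD) [2] minimizes $f$ by simulating a quantum particle in the potential $f$. Leng et al. [1] asked what advantage it offers over subgradient methods on non-smooth problems. For non-convex objectives they proved convergence without a rate and gave numerical evidence of an advantage. They also observed that the no-speedup theorem of Garg et al. [9] for convex objectives uses dimension about $\epsilon^{-4}$, which leaves smaller dimensions open. We show that quantum dynamics has a provable advantage below that dimension for the general non-convex problem.

**Our results.** A quantum query is a call to the evaluation oracle $O_f|x\rangle|0\rangle=|x\rangle|f(x)\rangle$ of [1] or to its inverse. A classical first-order query returns $f(x)$ and an element of $\partial f(x)$ chosen by the oracle. We count queries only, and make no claim about gates or qubits. Throughout, $0<\epsilon\le G/2$ and $\Delta\ge G\delta$. The latter can always be arranged by increasing $\Delta$.

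**Theorem 1.** *Let $d\le(G/\epsilon)^4$. There is a quantum algorithm that, for every $f$ as in (1.1), outputs a $(\delta,\epsilon)$-stationary point with probability at least $2/3$ using*
$$O\!\left(\frac{\Delta}{\delta\epsilon}\cdot d^{1/3}\Big(\frac G\epsilon\Big)^{2/3}\log^{7/6}\frac G\epsilon\right)$$
*queries to $O_f$.*

**Theorem 2.** *Let $\lambda=\log_2\frac{\Delta}{\delta\epsilon}$ and $D=\min\{d,(G/\epsilon)^2\}$. Suppose $D\ge C\lambda^5$ for a sufficiently large absolute constant $C$. Every randomized classical algorithm with the same guarantee makes*
$$\Omega\!\left(\frac{\Delta}{\delta\epsilon}\cdot\frac{D}{\lambda^5}\right)$$
*first-order queries in the worst case.*

Let $d=(G/\epsilon)^\nu$, and let $\Delta/(G\delta)$ be at most polynomial in $G/\epsilon$. Apart from logarithms and the common factor $\Delta/(\delta\epsilon)$, the exponent of $G/\epsilon$ is $(\nu+2)/3$ in Theorem 1 and $\min\{\nu,2\}$ in Theorem 2. The speedup is therefore polynomial for every $1<\nu<4$.

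| | Oracle | Queries | At $d=\epsilon^{-2}$ |
|---|---|---|---|
| Classical [4, 5, 6] | first order | $\delta^{-1}\min\{\epsilon^{-3},d\epsilon^{-2}\}$ | $\delta^{-1}\epsilon^{-3}$ |
| Classical lower bound (Theorem 2) | first order | $\delta^{-1}\min\{\epsilon^{-3},d\epsilon^{-1}\}$ | $\delta^{-1}\epsilon^{-3}$ |
| Quantum [8] | stochastic values | $d^{3/2}\delta^{-1}\epsilon^{-7/3}$ | $\delta^{-1}\epsilon^{-16/3}$ |
| Quantum (Theorem 1) | values | $d^{1/3}\delta^{-1}\epsilon^{-5/3}$ | $\delta^{-1}\epsilon^{-7/3}$ |

*Table 1: Query bounds for $G=\Delta=1$ and $d\le\epsilon^{-4}$, without logarithms.*

**Technical summary.** Choose units in which the mass, Planck's constant and the Lipschitz constant are of order one, and the radius $\delta$ becomes $r$. Localizing a particle in a ball of radius $r$ costs energy about $d^2/r^2$. Sliding across a non-stationary ball releases energy about $\epsilon r$. These balance at $r\approx(d^2/\epsilon)^{1/3}$, and a crossing then takes time $\sqrt{r/\epsilon}\approx d^{1/3}\epsilon^{-2/3}$. Three ingredients turn this estimate into an algorithm.

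- *A moving wall.* We replace the potential $f$ by $W=e^{f-y}$, where $y$ is a classical variable adjusted by a weak measurement of $W$. An energy inequality shows that $W$ stays close to $1$ in mean square. The force $-W\nabla f$ is a positive multiple of the usual one, but the potential now has constant size on the actual state.
- *A moving anchor.* Occasional coarse position measurements recenter a confining potential. They remove energy and keep the particle in one Goldstein ball at a time. A momentum balance shows that most anchors are stationary.
- *State-dependent simulation.* Using the catalyst construction of Belovs and Yolcu [11], we simulate the process with a number of queries proportional to $\int(1+\langle W^2\rangle_t)\,dt$. This is $O(1)$ per unit time, with no dependence on $d$ or $\sup W$.

**Organization.** Section 2 discusses related work. Section 3 defines the dynamics and proves convergence. Section 4 converts it into a query algorithm. Section 5 proves the classical lower bound. Appendix A justifies the differentiation formulas.

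## 2 Related work

**Quantum algorithms for continuous optimization.** Quantum gradient estimation lets value queries match first-order rates [13], and quantum mean estimation reduces the cost of noisy oracles [8, 14]. Our speedup holds against algorithms that already receive exact gradients. No dimension-free speedup exists for Lipschitz convex minimization [9] or for smooth non-convex stationarity [15]. High-accuracy convex optimization needs $\Omega(d)$ quantum queries [16], as was independently shown up to a logarithm in [17].

**Optimization by quantum dynamics.** Chakrabarti et al. [10] implement QHD for Lipschitz convex functions with $\widetilde O(d^{3/2}\epsilon^{-2})$ queries. Their simulation cost is governed by the supremum of the potential. Advantages in global optimization have been studied for structured families [18, 19], and dissipation is used in Quantum Langevin Dynamics [20]. We use the standard quantum-jump description of measurement [21]. Extracting an adversary solution from a continuous-time evolution goes back at least to Lee et al. [12]. The iteration in Section 4 is that of [11].

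**Classical lower bounds.** The rate $\delta^{-1}\epsilon^{-3}$ in Theorem 2 is that of [7], which is likewise guided by the two-loop structure of Goldstein's method. A separation needs the bound for arbitrary randomized algorithms in small dimension, so we give a self-contained proof. It combines hidden sign vectors, as in [9, 22], with a chain of successively revealed stages, as in [23].

## 3 Continuous-time QHD with Feedback

Replacing $f$ by $(f(\delta x)-f(0))/(G\delta)$ changes $\epsilon$ to $\epsilon/G$ and $\Delta$ to $\Delta/(G\delta)$. From now on we take $G=\delta=1$, $\epsilon\le1/2$ and $\Delta\ge1$. In Sections 3 and 4 we also take $f(0)=0$.

### 3.1 Formulation

Let $a\in(0,1/4]$ be a small absolute constant, fixed in Theorem 3. Implied constants in this section do not depend on $a$. Set
$$
\begin{gathered}
m=\ln\Big(1+\frac1{a\epsilon^2}\Big),\qquad r=\Big(\frac{m(d+1)(d+2)}{a^2\epsilon}\Big)^{1/3},\qquad B=ar\Delta,\\
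\kappa=\frac{(d+1)(d+2)}{r^2}=\frac{a^2\epsilon r}{m},\qquad \eta=a\sqrt{\frac\epsilon r},\qquad\gamma=\frac{\eta\kappa}{a^2},\qquad T=\frac B{\eta\kappa}.
\end{gathered}\tag{3.1}
$$
Then $m\ge1$ and $\eta T=B/\kappa=m\Delta/(a\epsilon)\ge1/a$. Rescale and truncate the objective:
$$F_0(x)=ar\,f(x/r),\qquad F=\min\{F_0,B/a\}.$$
Both functions are $a$-Lipschitz and at least $-B$. We call every $F$ obtained in this way *admissible*.

The system is a quantum particle in $\mathbb R^d$ together with three classical variables: a *level* $y\in\mathbb R$, an *anchor* $q\in\mathbb R^d$, and the *age* $s$ of the anchor, which grows at unit rate. With $p=-i\nabla$ and $\rho=|x-q|$, the Hamiltonian is
$$H=K+W+U,\qquad K=\tfrac12|p|^2,\qquad W=e^{F(x)-y}.$$
The confining potential $U$ is a function of $\rho$. It vanishes for $\rho\le r/2$, equals $\kappa(e^{m(2\rho/r-1)}-1)$ for $r/2\le\rho\le r$, and follows its tangent line for $\rho\ge r$. From this definition,
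$$|\nabla U|\le2a^2\epsilon\Big(1+\frac U\kappa\Big),\qquad \rho\le\frac r2\Big(1+\frac U\kappa\Big),\qquad \mathbf 1_{\rho\ge r}\le a\epsilon^2\,\frac U\kappa. \tag{3.2}$$

Let $\phi$ be the $L^2$-normalized positive multiple of $(r/2-|x|)_+$. Since $\int_0^1(1-z)^2z^{d-1}dz=2/(d(d+1)(d+2))$, we have $\frac12\|\nabla\phi\|^2=\kappa$. The particle starts in the state $\phi$, with $y=ar/2$, $q=0$ and $s=0$. There are three kinds of jumps.

1. *Raising.* The jump operator is $L_\uparrow=\sqrt{\gamma W}$, and $y$ increases by $a$.
2. *Lowering.* The jump operator is $L_\downarrow=\sqrt\gamma\,\mathbf 1_{y>-B}$, and $y$ decreases by $a$.
3. *Re-anchoring.* For each $q'\in\mathbb R^d$ the jump operator is $L_{q'}=\sqrt\eta\,\phi(x-q')$, and $(q,s)$ becomes $(q',0)$.

Write $\int d\omega$ for the sum over $\uparrow,\downarrow$ plus the integral over $q'$. The total jump rate is
$$\Gamma=\int L_\omega^2\,d\omega=\gamma W+\gamma\mathbf 1_{y>-B}+\eta.$$
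It is bounded, because $F\le B/a$ and $y>-B-a$. Re-anchoring occurs at rate $\eta$ in every state, so its times form a Poisson process.

A *history* up to time $t$ is a finite list of jump times and outcomes. It determines $(y,q,s)$ without reference to $F$. To each history attach the unnormalized wave function obtained from $\phi$ by applying $L_\omega$ at each jump and solving $\partial_t\psi=(-iH-\Gamma/2)\psi$ between jumps. These wave functions form a unit vector
$$\Psi_t^F\in\mathcal H_t=L^2(\{\text{histories up to time }t\}\times\mathbb R^d),$$
and $|\Psi_t^F|^2$ is the joint density of history and position.

For an observable $A$ that may depend on $(y,q,s)$, put
$$\langle A\rangle_t=\langle\Psi_t^F,A\Psi_t^F\rangle,\qquad \overline A=\frac1T\int_0^T\langle A\rangle_t\,dt.$$
Let $A^\omega$ be $A$ with the classical variables updated by the jump $\omega$. For the observables used below, Appendix A justifies the Lindblad formula
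$$\frac d{dt}\langle A\rangle_t=\langle\mathcal LA\rangle_t,\qquad \mathcal LA=\partial_sA+i[H,A]+\int\Big(L_\omega A^\omega L_\omega-\tfrac12\{L_\omega^2,A\}\Big)d\omega. \tag{3.3}$$
For a real bounded Lipschitz function $L$, the product rule gives the following identities of quadratic forms on $H^1(\mathbb R^d)$:
$$LKL-\tfrac12\{L^2,K\}=\tfrac12|\nabla L|^2,\qquad LpL=\tfrac12\{L^2,p\}. \tag{3.4}$$

### 3.2 Convergence analysis

**Theorem 3.** *If $a$ is a sufficiently small absolute constant, then $\overline{W^2}\le8$. Moreover, at a uniformly random time in $[0,T]$, the point $q/r$ is $(1,\epsilon)$-stationary for $f$ with probability at least $4/5$.*

*Proof.* Call $q$ *bad* if $q/r$ is not $(1,\epsilon)$-stationary. For bad $q$, let $u(q)$ be the unit vector along the shortest element of $\partial_1f(q/r)$. Otherwise put $u(q)=0$. The map $u$ is Borel, since $\partial_1f$ is upper semicontinuous with compact convex values. For bad $q$, the projection inequality for convex sets gives
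$$u(q)\cdot\nabla F_0(x)>a\epsilon\quad\text{for almost every }x\text{ with }\rho<r. \tag{3.5}$$

Fix a smooth function $\theta:[0,\infty)\to[0,1]$ with $\theta(0)=\theta'(0)=0$ and $\theta=1$ on $[1/10,\infty)$. Put $w(s)=\theta(\eta s)$. Lemmas 4 and 5 below, together with (3.2), give
$$\overline{(W-1)^2}\le12a,\qquad\overline{\mathbf 1_{\rho\ge r}}\le6a\epsilon^2,\qquad\overline{\mathbf 1_{F_0\ge B/a}}\le6a,\qquad\overline{wW\,u\cdot\nabla F}=O(a^2\epsilon).$$
In particular $\overline{W^2}\le2+24a\le8$. By Cauchy–Schwarz, $\overline{W\mathbf 1_{\rho\ge r}}\le7\sqrt a\,\epsilon$.

Let $\mathcal E$ be the event that $q$ is bad, $\eta s\ge1/10$, $\rho<r$ and $F_0<B/a$. Almost everywhere $\nabla F=\mathbf 1_{F_0<B/a}\nabla F_0$, so (3.5) yields
$$wW\,u\cdot\nabla F\ \ge\ a\epsilon\,W\mathbf 1_{\mathcal E}-a\,W\mathbf 1_{\rho\ge r}.$$
Averaging and dividing by $a\epsilon$ gives $\overline{W\mathbf 1_{\mathcal E}}=O(\sqrt a)$. Hence
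$$\overline{\mathbf 1_{\mathcal E}}\le\overline{W\mathbf 1_{\mathcal E}}+\overline{|W-1|}=O(\sqrt a).$$

At any time $t\ge1/(10\eta)$, the event $\eta s<1/10$ requires a Poisson arrival in an interval of length $1/(10\eta)$. Its time-averaged probability is therefore at most $1/10+1/(10\eta T)\le1/10+a$. A union bound gives
$$\overline{\mathbf 1_{q\text{ bad}}}\le\tfrac1{10}+O(\sqrt a),$$
which is at most $1/5$ for small $a$. ∎

**Lemma 4 (Energy).** *For every $t\le T$, each of $\langle K\rangle_t$, $\langle U\rangle_t$ and $\langle F+B\rangle_t$ is at most $6B$. Moreover, $\overline{(W-1)^2}\le12a$ and $\overline U\le6\kappa$.*

*Proof.* We use the Lyapunov observable
$$E=H+y-1+B.$$
Since $e^{F-y}\ge1+F-y$, we have $E\ge K+U+(F+B)$, and these three terms are nonnegative. Initially $U=0$ and $W\le1$ on the support of $\phi$. Hence $\langle E\rangle_0\le\kappa+ar/2+B\le2B$.

The Hamiltonian conserves $E$. By (3.4), the jumps contribute to $\mathcal LE$ as follows.

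- Raising contributes $\gamma W\big[\frac18|\nabla F|^2+a-(1-e^{-a})W\big]$.
- Lowering contributes $\gamma[(e^a-1)W-a]$ when $y>-B$, and zero otherwise. If $y\le-B$ then $W\ge1$, so this expression is an upper bound in both cases.
- Re-anchoring contributes $\eta(\kappa-U)$, because the new confining potential vanishes on the support of $\phi(x-q')$.

For $a\le1/4$ we have $1-e^{-a}\ge a-a^2/2$ and $e^a-1\le a+\frac58a^2$. The first two contributions thus sum to at most
$$-\gamma a\Big[(W-1)^2-\frac a2W^2-\frac{3a}4W\Big].$$
Use $W^2\le2(W-1)^2+2$ and $W\le\frac32+\frac12(W-1)^2$. Since $\gamma a^2=\eta\kappa$, we obtain
$$\mathcal LE\le-\frac{\gamma a}2(W-1)^2-\eta U+4\eta\kappa.$$
Integration gives, for $t\le T$,
$$\langle E\rangle_t+\int_0^t\Big\langle\frac{\gamma a}2(W-1)^2+\eta U\Big\rangle_\tau d\tau\le2B+4\eta\kappa T=6B.$$
All the claims follow, because $\gamma aT=B/a$ and $\eta T=B/\kappa$. ∎

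**Lemma 5 (Momentum balance).** *With $u$ and $w$ as in the proof of Theorem 3, $\big|\overline{wW\,u\cdot\nabla F}\big|=O(a^2\epsilon)$.*

*Proof.* Put $v=w'-\eta w$ and consider
$$A=u(q)\cdot\big(w(s)\,p-v(s)\,(x-q)\big).$$
Since $w(0)=v(0)=0$, this observable vanishes initially and just after each re-anchoring. Re-anchoring therefore contributes $-\eta A$ to $\mathcal LA$. By (3.4), raising and lowering contribute nothing. Also $i[H,x]=p$ and $i[H,p]=-W\nabla F-\nabla U$. The coefficient of $u\cdot p$ in $\mathcal LA$ is $w'-v-\eta w=0$, so
$$\mathcal LA=-w\,u\cdot(W\nabla F+\nabla U)-(v'-\eta v)\,u\cdot(x-q).$$
We have $|v|=O(\eta)$ and $|v'-\eta v|=O(\eta^2)$. Integrating over $[0,T]$ gives
$$\big|\overline{wW\,u\cdot\nabla F}\big|\le\overline{|\nabla U|}+O(\eta^2)\,\overline\rho+\frac{|\langle A\rangle_T|}T.$$

By (3.2) and Lemma 4, $\overline{|\nabla U|}\le14a^2\epsilon$ and $\overline\rho\le4r$. Since $\eta^2r=a^2\epsilon$, the first two terms are $O(a^2\epsilon)$.

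At the final time, $\langle|p|^2\rangle_T\le12B$ and $\langle\rho\rangle_T\le\frac r2(1+6B/\kappa)\le4r\eta T$. The last term is therefore at most $\sqrt{12B}/T+O(\eta^2r)$. Finally,
$$\sqrt B/T=\eta\kappa/\sqrt B\le\eta\sqrt\kappa\le a^2\epsilon.\qquad∎$$

## 4 Discrete-time Implementation

### 4.1 Quantum algorithm and complexity analysis

Fix $a$ as in Theorem 3 and let $\zeta=\gamma/2+i$. For a number $W\ge0$ define two vectors in $\mathbb C^2$:
$$\alpha(W)=\Big(\frac{|\zeta|+\zeta W}{\sqrt{2|\zeta|}},\ 0\Big),\qquad\beta(W)=\Big(\frac{|\zeta|-\zeta W}{\sqrt{2|\zeta|}},\ \sqrt{\gamma W}\Big).$$
Inner products are conjugate-linear in the first argument. Expanding gives
$$\langle\beta(W),\beta(W')\rangle-\langle\alpha(W),\alpha(W')\rangle=-\bar\zeta W-\zeta W'+\gamma\sqrt{WW'}. \tag{4.1}$$
The right side vanishes when $W=W'$, so $|\alpha(W)|=|\beta(W)|>0$. There is a unique $g(W)\in SU(2)$ that maps $\alpha(W)$ to $\beta(W)$, and it is continuous in $W$.

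For $t\le T$ let
$$\mathcal K_t=\Big(\int^\oplus_{[0,t]}\mathcal H_\tau\otimes\mathbb C^2\,d\tau\Big)\oplus\ell^2(\mathbb N).$$
Let $V_F$ multiply the first summand by $g(e^{F(x)-y})$, where $y$ is read from the history, and fix the second summand. This unitary costs two queries: compute $f(x)$, rotate the qubit, and uncompute. We regard $\phi$ as an element of $\mathcal H_t$ supported on the empty history.

**Proposition 6.** *For each $t\le T$ there is a unitary $S_t$ on $\mathcal H_t\oplus\mathcal K_t$, independent of $F$, with the following property. For every admissible $F$ there is $\chi_F\in\mathcal K_t$ such that*
$$S_t(\phi\oplus V_F\chi_F)=\Psi_t^F\oplus\chi_F,\qquad\|\chi_F\|^2\le|\zeta|\int_0^t\big(1+\langle W^2\rangle_\tau\big)\,d\tau.$$

*Proof.* Let $F,F'$ be admissible, and write $W'=e^{F'-y}$. Along a common history the two evolutions differ only through $W$ and $W'$. Formula (A.1) with $A=I$ gives
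$$\frac d{d\tau}\langle\Psi_\tau^F,\Psi_\tau^{F'}\rangle=\Big\langle\Psi_\tau^F,\Big[i(W-W')-\frac\gamma2(W+W')+\gamma\sqrt{WW'}\Big]\Psi_\tau^{F'}\Big\rangle.$$
The bracket equals the right side of (4.1).

Define $\chi_F=(\alpha(W)\Psi_\tau^F)_{\tau\le t}$, so that $V_F\chi_F=(\beta(W)\Psi_\tau^F)_{\tau\le t}$. Integrating the last identity gives
$$1+\langle V_F\chi_F,V_{F'}\chi_{F'}\rangle=\langle\Psi_t^F,\Psi_t^{F'}\rangle+\langle\chi_F,\chi_{F'}\rangle.$$
The families $(\phi\oplus V_F\chi_F)_F$ and $(\Psi_t^F\oplus\chi_F)_F$ thus have the same inner products. An isometry between their closed spans maps the first family to the second. Both orthogonal complements are separable and contain $\ell^2(\mathbb N)$, so the isometry extends to a unitary $S_t$. The norm bound follows from $|\alpha(W)|^2\le|\zeta|(1+W^2)$. ∎

---

**Algorithm 1: QHD with feedback**

**Classical inputs:** $d,\epsilon,\Delta$, the parameters (3.1), and $N=\lceil3600|\zeta|T\rceil$
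**Quantum input:** the evaluation oracle $O_f$
**Output:** a candidate $(1,\epsilon)$-stationary point

1. Draw $t$ uniformly from $[0,T]$.
2. In $(\mathbb C^N\otimes\mathcal H_t)\oplus\mathcal K_t$, prepare $\big(N^{-1/2}\sum_j|j\rangle\otimes\phi\big)\oplus0$.
3. For $j=1,\dots,N$, apply $V_F$ to $\mathcal K_t$ and then $S_t$ to $(|j\rangle\otimes\mathcal H_t)\oplus\mathcal K_t$.
4. Measure which summand holds the state. If it is the first, measure the history and return $q/r$. Otherwise return $0$.

---

*Proof of Theorem 1.* Suppose first that the initial state had the additional component $\chi_F/\sqrt N$ in $\mathcal K_t$. By Proposition 6, round $j$ would turn the $j$th copy of $\phi$ into $\Psi_t^F$ and restore that component.

All the operations are unitary. The actual final state is therefore within $2\|\chi_F\|/\sqrt N$ of
$$\Big(N^{-1/2}\sum_j|j\rangle\otimes\Psi_t^F\Big)\oplus0.$$
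Theorem 3 gives $\|\chi_F\|^2\le9|\zeta|T$, so this distance is at most $1/10$. The algorithm fails with probability at most $1/5+1/10<1/3$.

It makes $2N$ queries, and one more to learn $f(0)$. By (3.1),
$$T=\frac{m\Delta\sqrt r}{a^2\epsilon^{3/2}}=O\big(m^{7/6}\Delta\,d^{1/3}\epsilon^{-5/3}\big),\qquad\gamma=\frac{a\,\epsilon^{3/2}\sqrt r}{m}=O\big((d\epsilon^4)^{1/3}\big).$$
Since $d\le\epsilon^{-4}$, we have $|\zeta|=O(1)$. Since $m=O(\log(1/\epsilon))$, undoing the normalization gives the stated bound. ∎

### 4.2 Finite precision

We used continuous registers, as in [1], but finite ones give the same query count. The probability that $q$ is bad is $\eta$-Lipschitz in $t$, so $t$ may be drawn from a finite grid.

The admissible functions form a compact set under locally uniform convergence, and $F\mapsto V_F$ is strongly continuous. For each $t$, all intermediate states of the algorithm therefore lie in one compact set. On that set, $V_F$ is approximated uniformly in $F$ by rounding $x$ to a finite grid and $f(x)$ to finitely many bits. The remaining operations are approximated by unitaries on a finite-dimensional space of step functions that is invariant under the rounded $V_F$. The added error can be made smaller than the slack $1/3-3/10$.

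## 5 Comparison with Classical Algorithms

This section proves Theorem 2, again with $G=\delta=1$. The hard function forces an algorithm to learn about $\Delta/\epsilon$ hidden sign vectors one after another. A binary tree lets these stages share a logarithmic number of coordinate blocks.

### 5.1 The hard instances

Let $\ell$ be the largest integer with $2000\,\ell2^\ell\epsilon\le\Delta$. Let $n$ be the largest multiple of $8$ with
$$n\ell\le d,\qquad248\,\ell^{3/2}\epsilon\sqrt n\le1.$$
Put $J=2^\ell-1$. Then $1\le\ell\le\lambda$, $J=\Omega(\Delta/(\epsilon\lambda))$ and $n=\Omega(D/\lambda^3)$. By taking $C$ large, we may assume that $n/\ell^2$ exceeds any fixed constant. We use blocks $x_1,\dots,x_\ell\in\mathbb R^n$ and ignore the other coordinates.

Take a complete binary tree with $\ell$ levels, whose leaves are at level $1$. Number its nodes $1,\dots,J$ so that each node comes after its left subtree and before its right subtree. Node $j$ has a sign vector $\sigma_j\in\{\pm1\}^n$.

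If $j$ is at level $i$, sort the entries of the coordinatewise product $\sqrt n\,\sigma_j\circ x_i$ in increasing order. Let $Q_j(x)$ be the entry of rank $n/8$. Let $Z_j(x)$ be the mean of the entries of ranks $n/8+1,\dots,n/4$.

Clearly $Q_j\le Z_j$. Sorting does not increase Euclidean distances, so $Q_j$ is $\sqrt n$-Lipschitz and $Z_j$ is $3$-Lipschitz. If $Z_j(x)>0$, then $\sigma_j$ agrees with the signs of $x_i$ in at least $3n/4$ places. For fixed $x$ and uniform $\sigma_j$, Hoeffding's inequality gives
$$\Pr[Z_j(x)>0]\le e^{-n/8}. \tag{5.1}$$

Put $\varphi_j=-(Q_j+14)_+$, so that $-14-(Z_j)_+\le\varphi_j\le0$. Define
$$M_0=0,\qquad z_i=9+\frac{2M_{i-1}}{\sqrt n},\qquad M_i=2M_{i-1}+z_i+14.$$
For a node $j$ at level $i$, with left and right children $j^-$ and $j^+$, set
$$\Phi_j=\max\Big\{\Phi_{j^-}-2\sqrt n\,(Z_j-1)_+,\ \ \varphi_j-M_{i-1}-\sqrt n\,(Z_j-z_i)_+,\ \ \Phi_{j^+}-M_i+M_{i-1}\Big\}. \tag{5.2}$$
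At a leaf, keep only the middle term. All the $\Phi_j$ are nonpositive. Finally, let
$$h=\max\{\Phi_{\rm root},-M_\ell\}+P,\qquad P=\frac1{2\ell\sqrt n}\sum_{i=1}^\ell\|x_i\|_1,\qquad f=31\,\ell\epsilon\,h.$$

Expanding (5.2) writes $\Phi_{\rm root}$ as a maximum of sums, each with at most one $7\sqrt n$-Lipschitz term per block. Hence $h$ is $8\sqrt{n\ell}$-Lipschitz and $f$ is $1$-Lipschitz.

Also $M_i=2(1+n^{-1/2})M_{i-1}+23$ and $\ell\le\sqrt n$, so $M_\ell\le63\cdot2^\ell$. Since $h(0)\le0$ and $h\ge-M_\ell$, we get $f(0)-\inf f\le\Delta$.

To specify the oracle, let $\mathcal C=\{b\in\mathbb R^d:0<b_1<\dots<b_d\}$. At $x$, it returns $f(x)$ and the lexicographically smallest limit of gradients of $f$ at points of $x+\mathcal C$ tending to $x$. This limit is a Clarke subgradient.

On the part of $x+\mathcal C$ near $x$, the order of the entries that define $Q_j$ is constant. There $Q_j$ is one of $2n$ signed and scaled coordinate functions. We call that function the *label* of $j$ at $x$.

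### 5.2 Query lower bound

*Proof of Theorem 2.* Lemmas 8 and 9 below establish two facts.

- If $Z_j(x)\le0$ for all $j\ge k$, where $k\le J$, then the answer at $x$ is determined by $x$, the vectors $\sigma_1,\dots,\sigma_{k-1}$, and the label of $k$.
- Every $(1,\epsilon)$-stationary point has $Z_J>0$.

Draw the $\sigma_j$ independently and uniformly. By averaging, it suffices to consider a deterministic algorithm with $N$ queries, the last of which is its output.

Run it against a modified oracle that keeps a pointer $k$, initially $1$. On a query $x$, as long as $k\le J$ and $Z_k(x)>0$, this oracle reveals $\sigma_k$ and increments $k$. If $k$ reaches $J+1$, the run stops. Otherwise the oracle reveals the label of $k$ and answers by the rule of Lemma 8, without examining later sign vectors.

Conditional on the run so far, those later vectors are still uniform. By (5.1), the probability that some query has $Z_j>0$ for a node $j$ beyond the updated pointer is at most $NJe^{-n/8}$. Outside this event, the modified answers are the true ones, and success requires the pointer to reach $J+1$.

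Suppose the pointer reaches $J+1$. Then all the sign vectors can be recovered by replaying the algorithm from the following data:

- the at most $N$ labels;
- the query number at which each $\sigma_j$ was revealed;
- the index of each $\sigma_j$ among the at most $2^ne^{-n/8}$ vectors with $Z_j>0$ at that query.

There are $2^{nJ}$ equally likely choices of signs. The success probability is therefore at most
$$NJe^{-n/8}+(2n)^NN^Je^{-nJ/8}.$$
Let $N\le nJ/(32\ln(2n))$. Then $(2n)^N\le e^{nJ/32}$. Since $n/\ell$ is large, we also have $N^J\le e^{nJ/32}$ and $NJe^{-n/8}\le n4^\ell e^{-n/8}\le1/10$. The success probability is then below $2/3$.

Finally, $\ln(2n)=O(\lambda)$, so $nJ/\ln(2n)=\Omega(\Delta D/(\epsilon\lambda^5))$. ∎

**Lemma 7.** *Let $j$ be a node at level $i$.*

*(a) If $Z_j<z_i$, the third term of (5.2) is smaller than the second.*

*(b) If $Z_j>z_i-7$, the first term of (5.2) is smaller than the second.*

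*(c) If the last node $j'$ of the subtree of $j$ has $Z_{j'}<9$, then $\Phi_j>-M_i$.*

*Proof.* In (a), the second term exceeds $-14-z_i-M_{i-1}=-M_i+M_{i-1}$, while $\Phi_{j^+}\le0$.

In (b), we have $Z_j-1>1+2M_{i-1}/\sqrt n$ and $(Z_j-z_i)_+\le Z_j-1$. The second term minus the first is at least
$$(\sqrt n-1)(Z_j-1)-15-M_{i-1}.$$
This is positive when $\sqrt n\ge30$.

For a leaf, (c) holds because $\Phi_j=\varphi_j>-23=-M_1$. For other nodes it follows by induction from the third term of (5.2). ∎

**Lemma 8.** *Let $k\le J$, and suppose $Z_j(x)\le0$ for all $j\ge k$. Near $x$, the function $f$ is given by an expression whose form depends only on $k$, and which involves the signs only through $\sigma_1,\dots,\sigma_{k-1}$ and $Q_k$. In particular, these vectors and the label of $k$ determine the answer at $x$.*

*Proof.* Near $x$ we have $Z_j<1$ for all $j\ge k$. By Lemma 7(c), $h=\Phi_{\rm root}+P$ there. Follow the path from the root to $k$, and let $j$ be a node on it at level $i$.

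If $j>k$, then $k$ lies in the left subtree, whose last node is $j-1\ge k$. Lemma 7(c) gives $\Phi_{j^-}>-M_{i-1}$, so the first term of (5.2) exceeds the second. By Lemma 7(a), $\Phi_j=\Phi_{j^-}$.

If $j<k$, the first two terms involve only nodes before $k$, and the path continues to $j^+$.

If $j=k$, Lemma 7(a) removes the third term. The first involves only earlier nodes, and the second equals $\varphi_k-M_{i-1}$. ∎

**Lemma 9.** *If $Z_J(x)\le0$, then $x$ is not $(1,\epsilon)$-stationary for $f$.*

*Proof.* Let $\mathcal B$ be the open ball of radius $7/6$ about $x$. On $\mathcal B$, each $Z_j$ differs from $Z_j(x)$ by less than $7/2$. By Lemma 7(c), $h=\Phi_{\rm root}+P$ on $\mathcal B$.

Choose a path from the root to a leaf. At a node $j$ of level $i$, go left if $Z_j(x)\le z_i-7/2$, and otherwise go right. By Lemma 7(a) and (b), the other child does not affect $\Phi_j$ on $\mathcal B$.

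The path has one node for each block. Concatenate its sign vectors into $\sigma$, and use the coordinates $\xi=\sqrt n\,\sigma\circ x$ on $\mathcal B$. There $\Phi_{\rm root}$ is a maximum of functions of the form
$$\varphi_j+\text{constant}-(\text{nondecreasing functions of the }Z_{j'}),$$
with $j$ and all $j'$ on the path. Thus $\Phi_{\rm root}$ is nonincreasing in every coordinate of $\xi$. Also $P=\|\xi\|_1/(2\ell n)$.

*Case 1: $Q_j>-14$ throughout $\mathcal B$ for every $j$ on the path.* Move along $\sigma/\sqrt n$, which has norm $\sqrt\ell$. Every coordinate of $\xi$ increases at unit rate. Hence $\Phi_{\rm root}$ decreases at rate at least $1$, while $P$ increases at rate at most $1/2$. Every element of $\partial_1h(x)$ therefore has norm at least $1/(2\sqrt\ell)$.

*Case 2: $Q_j\le-14$ at some point of $\mathcal B$ for some $j$ on the path.* At that point there is a set $I$ of $n/8$ coordinates of $\xi$ that are at most $-14$. The ball has diameter $7/3$. So at any point of $\mathcal B$, at most $n(7/3)^2/14^2=n/36$ of these coordinates are nonnegative.

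Move along $\sigma\circ\mathbf 1_I/\sqrt n$, which has norm less than $1$. Then $\Phi_{\rm root}$ does not increase, and $P$ decreases at rate at least
$$\frac1{2\ell}\Big(\frac18-\frac2{36}\Big)\ge\frac1{30\ell}.$$

In both cases, every element of $\partial_1h(x)$ has norm at least $1/(30\ell)$. Every element of $\partial_1f(x)$ then has norm greater than $\epsilon$. ∎

## 6 Conclusion

For $G/\epsilon\ll d\ll(G/\epsilon)^4$ and polynomially bounded $\Delta/(G\delta)$, quantum value queries find Goldstein stationary points of arbitrary Lipschitz functions with polynomially fewer calls than any classical first-order method. The speedup comes from a feedback rule that keeps the input-dependent part of the Hamiltonian bounded in mean square.

Several questions remain. We do not know whether the exponents in Theorem 1 are optimal, or whether a speedup persists beyond $d=(G/\epsilon)^4$. The unitary $S_t$ is specified through inner products, and we have not bounded its gate complexity. Our dynamics also differs from the unitary QHD of [1], so the results do not decide whether that original algorithm achieves the same advantage.

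## Appendix A: Analysis of the jump dynamics

Let $X=-iH-\Gamma/2$, and let primes refer to a second admissible function $F'$. We justify the integrated form of
$$\frac d{dt}\langle\Psi_t^F,A\Psi_t^{F'}\rangle=\Big\langle\Psi_t^F,\Big(\partial_sA+X^*A+AX'+\int L_\omega A^\omega L'_\omega\,d\omega\Big)\Psi_t^{F'}\Big\rangle. \tag{A.1}$$
We need it for $A=I$, and, when $F=F'$, for the observables of Lemmas 4 and 5. The case $F=F'$ is (3.3). Taking also $A=I$ shows that $\|\Psi_t^F\|=1$. Constants below may depend on all the parameters (3.1), since they do not enter the query bound.

**Between jumps.** Let $\Sigma$ be the space with squared norm $\|\psi\|^2+\|p\psi\|^2+\|x\psi\|^2$. It contains $\phi$. Write $X=-i(K+V)$, where $V=W+U-i\Gamma/2$. This complex potential has bounded nonpositive imaginary part. Its Lipschitz constant is bounded uniformly over all reachable $(y,q)$.

First mollify $V$. The evolution then preserves Schwartz functions. Direct differentiation gives the identities for $\langle x\rangle$ and $\langle p\rangle$, and the bounds
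$$\frac d{dt}\|p\psi\|\le\|\nabla V\|_\infty\|\psi\|,\qquad\frac d{dt}\|x\psi\|\le\|p\psi\|.$$
These extend to data in $\Sigma$ by density.

The mollified potentials converge uniformly, so their propagators converge in operator norm on $L^2$. Their gradients converge boundedly almost everywhere. The bounds on $\Sigma$ and the integrated identities therefore pass to the limit. This covers the observable of Lemma 5.

For the energy, note that $\Gamma$ is bounded and Lipschitz. It is therefore a bounded multiplier on the form domain of $H$, which contains $\Sigma$. It follows that $e^{itH}\psi(t)$ is continuously differentiable in that domain, and
$$\frac d{dt}\langle\psi,H\psi\rangle=-\operatorname{Re}\langle\Gamma\psi,H\psi\rangle$$
in the sense of forms. This covers Lemma 4.

For $A=I$, both $X$ and $X'$ are bounded perturbations of the same skew-adjoint operator $-i(K+U)$. The identity follows in the interaction picture.

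**Summing over histories.** Fix a history whose last jump is at time $t_k$, and integrate the preceding identities over $[t_k,t]$. Then integrate over histories. The boundary terms at $t_k$ produce the term $\int L_\omega A^\omega L'_\omega\,d\omega$ for histories with one jump fewer. The empty history supplies the initial value.

It remains to check absolute convergence. The jump operators satisfy $\int\|L_\omega\psi\|_\Sigma^2\,d\omega\le C_1\|\psi\|_\Sigma^2$. At a re-anchoring, $|q'|\le|x|+r$ on the support of the new wave function. After $k$ jumps, $|y|\le ar/2+ka$. Histories with $k$ jumps therefore contribute at most $C_2^{k+1}/k!$ to each term. This justifies Fubini's theorem and proves (A.1). ∎
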